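# Passive Learning of Symbolic Automata from Dependent Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passive learners for symbolic automata are guaranteed to succeed when their input contains a characteristic sample, which random data rarely does. Learning arbitrary automata from random data is cryptographically hard. We show that over monotonic algebras this hardness disappears once the thresholds of different states are slightly apart. The transition graph is arbitrary, the labels may be noisy, and the letters of a word may be dependent: we allow every known source whose prefixes and suffixes are independent up to a polynomial factor. Our algorithm, PBF, runs in polynomial time and returns an accurate automaton no larger than the target. It recovers the target's graph exactly when all its parts are statistically visible. In particular, any such automaton can be learned under any known hidden Markov source once both are slightly perturbed. If learning parities with noise is hard, neither perturbation suffices alone.

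## 1 Introduction

A symbolic finite automaton (SFA) reads letters from a large or infinite domain and has predicates on its transitions [7]. In a *monotonic* algebra the predicates are intervals, as with character ranges, sensor readings or delays between events.

A passive learner receives labeled words and cannot ask for others. Fisman, Frenkel and Zilles [8] proved that SFAs over monotonic algebras can be identified in polynomial time from any sample containing a suitable *characteristic sample*. Habermehl and Loulergue [10], building on work about real-time automata [20], gave the algorithm SAI, which has smaller characteristic samples. One of their motivations is that real data need not contain such a sample, and that the learner should generalize anyway. They give no error bound for that situation. Over a continuous alphabet it is the normal one: their characteristic samples repeat letters and contain the exact thresholds, while a random sample almost surely does neither.

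There is a serious obstacle to such a bound. Under cryptographic assumptions, ordinary deterministic automata cannot be learned from random labeled words [15], even uniformly random ones [6]. A binary automaton is an SFA in which all states compare the letter with the same threshold, so SFAs inherit this hardness.

We show that the obstacle depends on thresholds being shared. Our algorithm PBF (Probe, Boost, Fold) learns in polynomial time every deterministic SFA whose states have separated thresholds (Theorem 1). The words may come from any known source $\mu$ for which $\mu(uv)$ and $\mu(u)\mu(v)$ agree up to a polynomial factor $\kappa$. This includes Markov chains and hidden Markov models with transition probabilities bounded below, as well as sources with unbounded memory. Some restriction on dependence is necessary, since separated automata remain hard under general hidden Markov sources (Theorem 2).

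The proof has two ideas. First, when a letter crosses a threshold, only one state changes its behavior. Averages of labels therefore isolate that state, although no run is ever observed. This yields polynomially many observable functions that approximately span the languages of the states.

Second, we approximate these functions by prepending letters to approximations already found. Under a dependent source, each new letter changes the distribution of the suffix and could multiply the error by $\kappa$. We use boosting to make the approximations competitive under almost all these distributions at once. Errors then add up along a word instead of multiplying.

Section 2 fixes the model, Section 3 describes PBF and Section 4 contains the proofs. Section 5 discusses earlier work and Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Symbolic Automata

The domain $\mathbb D$ is ordered by $\prec$ and has a least element $d_{-\infty}$. An extra symbol $d_\infty$ lies above all letters. We assume that $\mathbb D$ embeds in the real line, as every countable order does. An SFA has finitely many states, an initial state $q_\iota$, final states, and transitions guarded by nonempty intervals $[a,b)$. It accepts a word if some run on it ends in a final state.

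The *target* is a deterministic complete SFA with $n$ states and $m\ge n$ transitions. Thus the guards leaving a state partition $\mathbb D$. We assume that adjacent guards lead to different states, since otherwise they can be merged. The **cuts** of a state are the lower endpoints of its guards, except $d_{-\infty}$.

We write $q\cdot u$ for the state reached from $q$ on the word $u$, and $\varepsilon$ for the empty word. We set $f(x)=1$ if the target accepts $x$ and $f(x)=-1$ otherwise.

### 2.2 Automata Learning

Fix a $\sigma$-finite Borel measure on letters, such as counting or Lebesgue measure. A **source** is a probability density $\mu$ on $\mathbb D^*$ with respect to the powers of this measure. We also write $\mu(U)$ for the probability, or *mass*, of a set $U$ of words. Sets of letters are regarded as sets of one-letter words. The mass of the words reaching a state $q$ is denoted $\pi(q)$.

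**Definition 1.** For $\kappa\ge2$, a source is **$\kappa$-mixing** if for all words $u,v$,
$$\kappa^{-1}\mu(u)\mu(v)\le\mu(uv)\le\kappa\,\mu(u)\mu(v).$$

For example, consider a source that produces symbols (a letter, or "stop") with conditional densities $P(a\mid u)$, and always stops with probability at least $p$. Suppose that
$$e^{-c_{|v|}}P(a\mid v)\le P(a\mid uv)\le e^{c_{|v|}}P(a\mid v),\qquad\text{with }\sum_jc_j\le\ln C.$$
Multiplying these inequalities along a suffix shows that the source is $(C/p)$-mixing. Its memory may be unbounded. Hidden Markov sources are treated in Corollary 1.

**Definition 2.** The target is **$\gamma$-separated** if $\mu([t,t'))\ge\gamma$ whenever $t\preceq t'$ are cuts of two different states. It is **$\alpha$-visible** if every state has $\pi(q)\ge\alpha$, every guard has mass at least $\alpha$, and the languages of any two states differ on a set of mass at least $\alpha$.

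The learner receives independent examples $(x,Y)$ with $x\sim\mu$. The label $Y$ is $f(x)$, flipped independently with probability $(1-\beta)/2$ for some $\beta\in(0,1]$. We write
$$G(x)=\mathbb E[Y\mid x]=\beta f(x),$$
and $G_q$ for the same function when the target starts in $q$.

The learner knows $m,\kappa,\gamma,\beta$ and can evaluate $\mu$. Such an evaluation, a comparison of letters and an arithmetic operation each count as one step.

We use the net theorem for classes of VC dimension two [3]. It states that with probability $1-\delta$, a set of $O(\xi^{-1}\log(1/(\xi\delta)))$ independent draws meets every order-convex set of letters of mass greater than $\xi$.

## 3 Learning SFAs

PBF first builds a predictor, which is not an automaton. It then uses the predictor to fill an observation table and folds the table into an SFA. All random words below are drawn independently from $\mu$. The parameters $\rho,L,\theta,M,s$ are fixed in Section 3.4.

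### 3.1 Cells and Probes

Draw enough words for the one-letter words among them to meet every convex set of mass greater than $\rho$, with probability $1-\delta/4$. These letters, taken as singletons, and the gaps they leave partition $\mathbb D$ into $K$ **cells**.

The **probes** are the following functions of a word $y$. The first is $G$ itself. For $0\le i\le L$ we take
$$\chi_i(y)=\mathbb E_v\big[\mathbf 1(|v|=i)\,G(vy)\big].$$
For $1\le j\le i\le L$ and cells $c,d$ we take
$$\psi_{i,j,c,d}(y)=\mathbb E_{u,a,v}\big[\mathbf 1(a\in c)\,\mathbf 1(|v|=i,\ v_j\in d)\,G(u\,a\,v_{>j}\,y)\big].$$

We list all probes as $\psi_0=G,\psi_1,\dots,\psi_{J-1}$, where $J\le L^2K^2+L+2$. They take values in $[-1,1]$. The learner cannot evaluate a probe, but it can estimate its correlation with a given bounded function (Lemma 2).

### 3.2 Boosting

The learner keeps an approximation $h_k:\mathbb D^*\to[-1,1]$ of each probe $\psi_k$. The **tests** associated with the current approximations are:

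- the indicator function of $\varepsilon$;
- each function $h_l$;
- for each cell $c$ and each $l$, the function that maps $ay$ to $\mathbf 1(a\in c)\,h_l(y)$ and $\varepsilon$ to $0$.

A prefix $u$ reweights the suffixes that follow it by
$$w_u(y)=\frac{\mu(uy)}{\mu(u)\mu(y)}\in[0,\kappa],$$
where $0/0=0$. The **defect** of $h_k$ against a test $g$ after $u$ is
$$b(u,k,g)=\mathbb E_y\big[w_u(y)\,g(y)\,(\psi_k(y)-h_k(y))\big].$$

> **Algorithm 1: Boost**
> 1. Set every $h_k$ to $0$.
> 2. Draw $M$ fresh words $u$. From fresh examples, estimate all their defects $b(u,k,g)$ within $\theta$.
> 3. If all estimates have absolute value less than $2\theta$, return $h_0$.
> 4. Otherwise choose $(u,k,g)$ whose estimate violates this bound. Add $\pm(\theta/\kappa^2)\,w_u\,g$ to $h_k$, with the sign of the estimate, and clip the result to $[-1,1]$. Go to step 2.

The functions $h_k$ are stored as the list of updates. To evaluate them on a word, we replay the list on all its suffixes simultaneously. This takes polynomial time.

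### 3.3 Folding

Let $h:\mathbb D^*\to\{-1,1\}$ be a predictor.

> **Algorithm 2: Fold**
> 1. Draw three lists of $s$ words. Let $U$ and $E$ be the first two, each with $\varepsilon$ added. Let $B=\{a_1\prec\dots\prec a_r\}$ be the one-letter words of the third, and put $a_{r+1}=d_\infty$.
> 2. For $z\in U\cup UB$, compute $\mathrm{row}(z)=(h(zy))_{y\in E}$.
> 3. Take as states the distinct rows of words of $U$. The initial state is $\mathrm{row}(\varepsilon)$. A row is final if its entry at $\varepsilon$ is $1$.
> 4. For each $u\in U$, split $B$ into maximal blocks $a_i,\dots,a_j$ on which $\mathrm{row}(ua)$ is constant. If this row is a state, add a transition to it from $\mathrm{row}(u)$ with guard $[a_i,a_{j+1})$. When $i=1$, use $d_{-\infty}$ as the lower endpoint.

Identical transitions are kept only once. The result may be nondeterministic.

### 3.4 The PBF Algorithm

Given an accuracy $\alpha$ and a failure probability $\delta$, PBF builds the cells, runs Boost, and applies Fold to $h=\operatorname{sign}h_0$.

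For Fold, set $\xi=\alpha/(3\kappa^2m^2)$ and $s=\lceil C\xi^{-1}\ln(m/(\xi\delta))\rceil$, with $C$ a large absolute constant. The predictor will need error at most $\zeta$, defined by
$$(s+1)^3\kappa^3\sqrt{2\zeta}=\delta/4.\tag{1}$$

For $\rho\in(0,1/2)$, put $L=\lceil\kappa\ln(1/\rho)\rceil$ and $\sigma=\big(L+2+4\kappa^2(m+1)\big)\rho$. Choose $\rho$ so that
$$(m+1)\rho<\gamma\qquad\text{and}\qquad16(L+1)^2\kappa\sigma\le\beta^2\zeta.\tag{2}$$
An inverse-polynomial $\rho$ suffices, because $L$ grows only logarithmically with $1/\rho$. Finally, set
$$\Lambda=\frac{3LK^3}{\rho^3},\qquad\theta=\frac{\sigma}{30K\Lambda^2},\qquad R=\Big\lceil\frac{J\kappa^2}{\theta^2}\Big\rceil+1,\qquad M=\Big\lceil\frac\kappa\theta\ln\frac{8R}\delta\Big\rceil.$$
Boost is stopped after $R$ rounds in any case.

## 4 Properties of PBF

We first show that Boost can be implemented and that it terminates. We then show that the probes approximately span the functions $G_q$, and deduce that the predictor is accurate. Throughout, $\mu$ is $\kappa$-mixing and the target is $\gamma$-separated.

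**Lemma 1.** *Let $x\sim\mu$.*

1. *The expected number of prefixes of $x$ in a set $V$ is at most $\kappa\mu(V)$. The same holds for suffixes.*
2. *The expected number of letters of $x$ in a set $I$ is at most $\kappa^2\mu(I)$.*
3. *$\Pr[|x|\ge i]\le(1-1/\kappa)^i$, and $\mathbb E(|x|+1)^2\le2\kappa^2$.*

*Proof.* For the first two claims, integrate $\mu(uy)\le\kappa\mu(u)\mu(y)$ and $\mu(uay)\le\kappa^2\mu(u)\mu(a)\mu(y)$. The first claim with $V=\mathbb D^i$ gives $\Pr[|x|\ge i]\le\kappa\Pr[|x|=i]$, and the tail bound follows by induction. So $|x|+1$ is dominated by a geometric variable of mean $\kappa$, whose second moment is $2\kappa^2-\kappa$. ∎

**Lemma 2.** *Every defect can be estimated within $\theta$, with failure probability $\delta'$, from a number of examples polynomial in $\kappa$, $1/\theta$ and $1/\delta'$.*

*Proof.* Let $\varphi=w_ug$. The learner can evaluate $\varphi$, and $|\varphi|\le\kappa$. The mean of $\varphi h_k$ is estimated directly. It remains to estimate the mean of $\varphi\psi_k$.

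For the probe $G$, use $Y\varphi(x)$. For $\chi_i$, write $x=vy$ with $|v|=i$ and use $Y\varphi(y)\mu(v)\mu(y)/\mu(x)$, or $0$ if $|x|<i$. For $\psi_{i,j,c,d}$, draw one more word $v'$ and use
$$Y\,\mathbf 1(|v'|=j,\ v'_j\in d)\sum_{\substack{x=u\,a\,v''y\\ a\in c,\ |v''|=i-j}}\varphi(y)\,\frac{\mu(u)\mu(a)\mu(v'v'')\mu(y)}{\mu(x)\mu(v')}.$$

By mixing, each numerator is at most $\kappa^4$ times its denominator. In particular it vanishes when the denominator does. Integrating against the densities of $x$ and $v'$ cancels the denominators, so the three estimators are unbiased. Each is bounded by $\kappa^5(|x|+1)$, and so has second moment at most $2\kappa^{12}$. Chebyshev's inequality completes the proof. ∎

**Lemma 3.** *With probability $1-\delta/4$, Boost returns within $R$ rounds, and its final functions satisfy*
$$\mathbb E_u\max_{k,g}|b(u,k,g)|\le5\theta.\tag{3}$$

*Proof.* By Lemma 2, we can make all estimates accurate within $\theta$ with probability $1-\delta/8$. An update then uses a defect of absolute value at least $\theta$, with the correct sign.

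Consider the potential $\sum_k\mathbb E(\psi_k-h_k)^2$, which starts at most at $J$. Before clipping, an update decreases it by at least
$$2(\theta/\kappa^2)\theta-(\theta/\kappa^2)^2\kappa^2=\theta^2/\kappa^2.$$
Clipping cannot increase it. Hence there are fewer than $R$ updates.

In a given round, call $u$ bad if one of its defects exceeds $3\theta$ in absolute value. If the bad words have mass above $\theta/\kappa$, the round misses them with probability at most $\delta/(8R)$. Suppose that this never happens. The last round draws no bad word, so at that point the bad words have mass at most $\theta/\kappa$. Every defect is bounded by $2\kappa$, which gives (3). ∎

From now on we assume that every gap among the cells has mass at most $\rho$. Call a cell **usable** if it has mass at least $\rho/K$ and, at every state, lies inside a single guard. For such a cell $c$, the successor $q\cdot c$ is well defined. A cell that meets two guards of one state is a gap and contains a cut. Therefore
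$$\text{the unusable cells have total mass at most }(m+1)\rho<\gamma.\tag{4}$$

The **weight** of a linear combination is the sum of the absolute values of its coefficients. The next lemma is the only place where separation is used. The learner never needs to find its coefficients.

**Lemma 4.** *For each state $q$ there is a combination $A_q=\sum_k\lambda_{q,k}\psi_k$ of weight at most $\Lambda$ such that the errors $r_q=\sup_y|G_q(y)-A_q(y)|$ satisfy*
$$r_q\le1\qquad\text{and}\qquad\sum_q\pi(q)\,r_q\le\sigma.$$
*For $q_\iota$ the combination is $\psi_0$ alone.*

*Proof.* Let $A_q$ minimize $r_q$ among combinations of weight at most $\Lambda$, with the stated choice for $q_\iota$. The zero combination shows that $r_q\le1$.

*Isolating a state.* Let $c\prec c'$ be consecutive usable cells. A state $q$ with $q\cdot c\ne q\cdot c'$ has a cut that is above every letter of $c$ and not above any letter of $c'$. If two states had such cuts $t\preceq t'$, then $[t,t')$ would be covered by unusable cells. By (4), this contradicts separation. So at most one state distinguishes $c$ from $c'$.

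Fix $i,j,d$, and define for each state $p$ the function
$$H(p):\ y\mapsto\mathbb E_v\big[\mathbf 1(|v|=i,\ v_j\in d)\,G_p(v_{>j}\,y)\big].$$
For a usable cell $c$ we have $\psi_{i,j,c,d}=\mu(c)\sum_p\pi(p)H(p\cdot c)$. If $q$ distinguishes the consecutive usable cells $c$ and $c'$, the terms of all other states cancel:
$$\pi(q)\big(H(q\cdot c')-H(q\cdot c)\big)=\frac{\psi_{i,j,c',d}}{\mu(c')}-\frac{\psi_{i,j,c,d}}{\mu(c)}.$$
The right side has weight at most $2K/\rho$. Summing along consecutive usable cells gives:

> $(*)$ If $\pi(q)\ge\rho$ and $c,c'$ are any usable cells, then $H(q\cdot c)-H(q\cdot c')$ is a combination of probes of weight at most $2K^2/\rho^2$.

*Replacing letters one at a time.* Let $p_i=\mu(\mathbb D^i)$. Call a word $z$ of length $i$ *typical* if $i\le L$, $p_i\ge\rho$, all its letters lie in usable cells, and all its prefixes reach states with $\pi\ge\rho$. For such a word, telescoping gives
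$$p_i\,G(zy)-\chi_i(y)=\sum_{j=1}^i\mathbb E_v\Big[\mathbf 1(|v|=i)\big(G(z_{<j}\,z_j\,v_{>j}\,y)-G(z_{<j}\,v_j\,v_{>j}\,y)\big)\Big].$$

Split the $j$-th term according to the cell $d$ containing $v_j$. Let $q=q_\iota\cdot z_{<j}$ and let $c$ be the cell of $z_j$. If $d$ is usable, its contribution is $H(q\cdot c)-H(q\cdot d)$, to which $(*)$ applies. Let $N(v)$ count the letters of $v$ in unusable cells. The remaining contributions total at most $2\,\mathbb E[\mathbf 1(|v|=i)N(v)]$ in absolute value.

Dividing by $p_i$, we obtain a combination of weight at most $(1+2LK^3/\rho^2)/\rho\le\Lambda$. It shows that
$$r_{q_\iota\cdot z}\le\frac2{p_i}\,\mathbb E\big[\mathbf 1(|v|=i)N(v)\big].$$

*Averaging.* We have $\sum_q\pi(q)r_q=\mathbb E_z\,r_{q_\iota\cdot z}$. By Lemma 1 and (4), typical words contribute at most $2\,\mathbb EN(v)\le2\kappa^2(m+1)\rho$. The other words contribute at most their mass. Taking the four conditions in turn, this mass is at most
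$$\rho+(L+1)\rho+\kappa^2(m+1)\rho+\kappa n\rho.$$
The two contributions sum to at most $\sigma$. ∎

We can now show that errors accumulate additively.

**Lemma 5.** *If (3) holds, then $\Pr_x[\operatorname{sign}h_0(x)\ne f(x)]\le\zeta$.*

*Proof.* For families of functions $X=(X_q)$ and $X'=(X'_q)$ indexed by states, define
$$\langle X,X'\rangle_i=\int_{|u|=i}\int_y\mu(uy)\,X_{q_\iota\cdot u}(y)\,X'_{q_\iota\cdot u}(y),$$
and let $\|\cdot\|_i$ be the associated seminorm. Write $\mathbf G=(G_q)$. Put
$$\hat A_q=\sum_k\lambda_{q,k}h_k,\qquad e_i=\|\mathbf G-\hat A\|_i.$$
Thus $e_i$ is the error of a predictor that is told the state after $i$ letters. In particular $e_0^2=\mathbb E(G-h_0)^2$. By Lemmas 1 and 4,
$$\|\mathbf G-A\|_i^2\le\kappa\sum_q\pi(q)r_q^2\le\kappa\sigma.\tag{5}$$

Let $X$ be any family in which each $X_q$ is a combination of tests of weight at most $1+K\Lambda$. Then $\hat A_q-X_q$ is a combination of tests of weight at most $3K\Lambda$. Moreover, $A_q-\hat A_q=\sum_k\lambda_{q,k}(\psi_k-h_k)$ and $\mu(uy)=\mu(u)\mu(y)w_u(y)$. Expanding the inner product for each fixed $u$ therefore gives
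$$|\langle A-\hat A,\hat A-X\rangle_i|\le3K\Lambda^2\,\mathbb E_u\max_{k,g}|b(u,k,g)|\le\sigma/2.$$
Expanding the square of $A-X=(A-\hat A)+(\hat A-X)$, we obtain $\|A-\hat A\|_i^2\le\|A-X\|_i^2+\sigma$. With (5) and the triangle inequality, this yields
$$e_i\le\|\mathbf G-X\|_i+3\sqrt{\kappa\sigma}.\tag{6}$$

First take $i=L$ and $X=0$. Since $\|\mathbf G\|_L^2\le\Pr[|x|\ge L]\le\rho\le\sigma$, we get $e_L\le4\sqrt{\kappa\sigma}$.

Next take the family that follows the target for one more letter:
$$X_q(\varepsilon)=G_q(\varepsilon),\qquad X_q(ay)=\sum_{c\text{ usable}}\mathbf 1(a\in c)\,\hat A_{q\cdot c}(y).$$
Each $X_q$ is a combination of tests of weight at most $1+K\Lambda$. In $\|\mathbf G-X\|_i^2$, words of length $i$ contribute nothing. A longer word contributes what it contributes to $e_{i+1}^2$, unless its $(i+1)$-th letter lies in an unusable cell. In that case its squared error is at most $1$. By Lemma 1 and (4),
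$$\|\mathbf G-X\|_i^2\le e_{i+1}^2+\sigma.$$

Now (6) gives $e_i\le e_{i+1}+4\sqrt{\kappa\sigma}$, and hence $e_0\le4(L+1)\sqrt{\kappa\sigma}$. A wrong sign forces $|G-h_0|\ge\beta$. Its probability is therefore at most $e_0^2/\beta^2$, which is at most $\zeta$ by (2). ∎

**Theorem 1.** *Let the source be $\kappa$-mixing, and let the target be $\gamma$-separated with $n$ states and $m$ transitions. PBF runs in expected time polynomial in $m,\kappa,1/\gamma,1/\beta,1/\alpha$ and $1/\delta$. With probability at least $1-\delta$, its output has the following properties.*

1. *It is an SFA with at most $n$ states and $m$ transitions, and it misclassifies a set of words of mass at most $\alpha$.*
2. *If the target is $\alpha$-visible, the output is the target itself, up to renaming states and replacing each cut $t$ by a letter $t'\succeq t$ with $\mu([t,t'))\le\alpha$. In particular it is deterministic and complete.*

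*Proof.* All parameters are polynomially bounded and word lengths have geometric tails. Together with Lemma 2, this gives the running time. By Lemmas 3 and 5, with probability $1-\delta/2$ the predictor $h$ has error at most $\zeta$. Fix such an $h$.

*The table is correct.* Fold evaluates $h$ on at most $(s+1)^3$ words. Each has the form $uy$ or $uay$, where $u$ and $y$ are independent draws or $\varepsilon$, and $a$ is an independent draw that has length one. By mixing, the density of such a word at $x$ is at most $\kappa^2(|x|+1)\mu(x)$. This also covers the word $\varepsilon$, since Definition 1 implies $\mu(\varepsilon)\ge1/\kappa$.

By Cauchy–Schwarz and Lemma 1, each entry is wrong with probability at most $\kappa^3\sqrt{2\zeta}$. By (1), all entries are correct with probability $1-\delta/4$. The row of a word then depends only on the state it reaches. We define the row of any target state as its acceptance vector on $E$.

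*The draws are representative.* By a union bound and the net theorem, the following hold with probability $1-\delta/4$:

- $U$ reaches every state with $\pi(q)>\xi$;
- $E$ distinguishes any two states whose languages differ on mass greater than $\xi$;
- $B$ meets every convex set of letters of mass greater than $\xi$.

*Size.* There are at most $n$ rows. Words of $U$ that reach the same state $q$ contribute identical transitions, and at most as many as leave $q$. So there are at most $m$ transitions.

*Error.* Call a letter $a$ *exceptional* if $[t,a]\cap B=\emptyset$ for some lower endpoint $t\preceq a$ of a target guard. The exceptional letters form at most $m$ convex sets that miss $B$, so their mass is at most $m\xi$. Any other letter $a$ leads, from every target state, to the same state as the largest letter of $B$ not above $a$.

By Lemma 1, outside a set of mass $\kappa m\xi+\kappa^2m\xi+\kappa m^2\xi\le\alpha$, a word $x$ has three properties:

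- (a) each of its prefixes reaches a state that is reached by $U$;
- (b) none of its letters is exceptional;
- (c) none of its suffixes distinguishes two states with the same row.

By (a) and (b), the rows along the target's run on $x$ form a run of the output. Now let $o_0,\dots,o_{|x|}$ be any run of the output on $x$. We claim that every target state $q$ with row $o_j$ satisfies $G_q(x_{>j})=G(x)$. By (c), it suffices to find one such state for each $j$.

For $j=0$, take $q_\iota$. For the induction step, let $u\in U$ have contributed the transition from $o_j$ to $o_{j+1}$. The claim holds for $q=q_\iota\cdot u$, whose row is $o_j$. By (b), the state $q\cdot x_{j+1}$ has row $o_{j+1}$, and its value on $x_{>j+1}$ is $G_q(x_{>j})=G(x)$.

Taking $j=|x|$ shows that the run accepts exactly when $f(x)=1$. This proves the first statement.

*Identification.* Suppose that the target is $\alpha$-visible. Since $\xi<\alpha$, all states are reached by $U$, their rows are distinct, and every guard meets $B$. The blocks in step 4 are then exactly the intersections of the guards with $B$. Each cut $t$ becomes the least letter $t'\succeq t$ of $B$. As $[t,t')$ misses $B$, its mass is at most $\xi$. ∎

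*Remark.* The number $N$ of examples depends on the source only through the parameters of the theorem. Suppose that the data come from another source, within total variation distance $\min(\alpha,\delta/N)$ of $\mu$. Coupling the two samples shows that the first statement still holds, with $2\alpha$ and $2\delta$. So $\mu$ may be a model fitted to unlabeled words.

Both hypotheses of Theorem 1 can be obtained by small perturbations. A *hidden Markov source* has finitely many hidden states. In each of them it stops with some probability, and otherwise emits a letter with some density and moves according to a transition matrix.

Call such a source over $[0,1)$ **$\eta$-smoothed** if all initial and transition probabilities are at least $\eta$, and one hidden state stops with probability $1/2$ and emits uniform letters. Any hidden Markov source becomes smoothed if we add such a state and give every hidden state a small probability $\eta$ of being jumped to at each step.

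**Corollary 1.** *Take any $\eta$-smoothed hidden Markov source and any target with $m$ transitions. Redraw the cuts independently from densities on $[0,1)$ bounded by $\phi$, and sort them within each state. With probability $1-2\delta$, the conclusions of Theorem 1 hold for the perturbed target. The expected time is polynomial in $m,1/\eta,\phi,1/\beta,1/\alpha$ and $1/\delta$.*

*Proof.* Write $\mu(uv)=\sum_zP_z(u)S_z(v)$. Here $P_z(u)$ is the density of emitting $u$ and arriving in the hidden state $z$, and $S_z(v)$ is the density of emitting exactly $v$ from $z$. Let $P$ and $S$ be their sums over $z$. Since $\eta P\le P_z\le P$,
$$\eta P(u)S(v)\le\mu(uv)\le P(u)S(v).$$
Apply this to $(u,v)$, $(\varepsilon,\varepsilon)$, $(u,\varepsilon)$ and $(\varepsilon,v)$. It follows that $\mu(uv)\mu(\varepsilon)$ and $\mu(u)\mu(v)$ are within a factor $\eta^{-2}$ of each other. Since $\mu(\varepsilon)\ge\eta/2$, the source is $2\eta^{-3}$-mixing.

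With probability $1-\delta$, all cuts are at distance at least $\delta/(m^2\phi)$ from each other. One-letter words have density at least $\eta^2/4$. So the target is $\gamma$-separated with $\gamma=\eta^2\delta/(4m^2\phi)$. ∎

Neither perturbation can be omitted. We use the standard assumption that *learning parities with noise* is hard (see [2]). It says that no polynomial-time algorithm recovers $w\in\{0,1\}^k$ with probability $1/2$ from pairs $(z,\langle w,z\rangle\bmod2)$, where $z$ is uniform and each label is flipped with probability $1/4$.

**Theorem 2.** *Under this assumption, no polynomial-time learner achieves $\alpha=1/20$ and $\delta=1/4$ for $\beta=1/2$ in either setting below. This holds even if the source is known and any efficiently computable hypothesis is allowed.*

1. *Letters are independent and uniform, the source is mixing with polynomial $\kappa$, distinct cuts are separated by inverse-polynomial mass, and each cut belongs to at most two states.*
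2. *The target is $\gamma$-separated with inverse-polynomial $\gamma$. The source is hidden Markov, with polynomial size and expected length, and all its emission densities lie in $[1/2,3/2]$.*

*Proof.* In the first setting, the source stops with probability $1/(2k)$ at each step, so it is $2k$-mixing. Let $t_i=i/(2k+2)$. The $i$-th letter encodes the bit $z_i=1$ if it lies in $[t_i,t_i+1/2)$, and $z_i=0$ otherwise. The target stores the position and the partial sum of $\langle w,z\rangle$ modulo $2$. After $k$ letters it enters an accepting or a rejecting sink according to this sum. It rejects shorter words. Each cut belongs only to the two states of one position.

In the second setting, the source stops with probability $1/(2k^2)$ at each step and emits blocks of $k$ letters. Block $i$ has a uniform hidden bit $z_i$ that designates one half of $[0,1)$. Its letters have density $3/2$ on that half and $1/2$ on the other. The target decodes each of the first $k$ blocks by a majority count and computes $\langle w,z\rangle$ as before. It has $O(k^3)$ states, whose cuts we space evenly in $[0.45,0.55]$. It is therefore separated with inverse-polynomial $\gamma$.

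With probability $0.675$, a letter lies in the designated half and outside $[0.45,0.55]$. Every state reads such a letter correctly. By Hoeffding's inequality, all $k$ bits are decoded correctly except with probability $e^{-\Omega(k)}$.

In both settings, we turn a noisy parity example into an example for the target by drawing a word conditioned on $z$. If the word is too short, we give it a negative label with fresh noise instead. The simulation is exact in the first setting and exponentially accurate in the second.

Words are long enough with probability at least $1/2$. A hypothesis of error $1/20$ thus predicts $\langle w,z\rangle\bmod 2$ for uniform $z$ with error at most $1/10+o(1)$. Comparing its predictions at $z$ and at $z$ with bit $i$ flipped gives $w_i$ with probability at least $4/5-o(1)$. Majority votes then recover $w$. ∎

## 5 Comparison to Previous Results

The algorithms of [8] and [10] apply to all deterministic SFAs over monotonic algebras and need no model of the source. Their guarantees require a characteristic sample and correct labels. PBF needs neither, but assumes separation and a known mixing source.

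Collecting more data does not bridge this difference. Take independent uniform letters, geometric lengths, and the language $\{ab: a<1/2\}$. Its automaton has one cut, so it is trivially separated. Once the sample contains both labels, SAI cannot merge the state at depth one into the root. It can promote that state, because all one-letter words are negative and almost surely no two words share a nonempty suffix. The root then keeps the guard $\top$ for the rest of the run. The output ignores the first letter and errs on half of the two-letter words, however large the sample is.

Earlier positive results for random data make other assumptions. Freund et al. [9] learn randomly labeled automata while observing a label at every step. Cheng [4] learns automata with uniformly random transition tables from one label per uniformly random word. Clark and Thollard [5] and Hsu, Kakade and Zhang [12] learn distributions on words, with bounds that depend on the distinguishability of states or on singular values. The first part of Theorem 1 has no such parameter, and it allows an adversarial transition graph together with dependent letters. Corollary 1 is a smoothed analysis in the sense of [18]. The closest precedent we know in learning concerns decision trees and DNF formulas under perturbed product distributions [14].

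Several ingredients are borrowed. Boost is the multiaccuracy procedure of [19, 11]. The idea that one predictor can be made competitive under many reweightings at once comes from Kim et al. [16]. Describing a sequential model through marginals on a few positions is related to tensor-train sketching [13]. The telescoping in Lemma 4 is a hybrid argument, similar to the analysis of counterexamples in [17], and Fold uses an observation table as in [1]. Our contribution is to construct observable spanning functions under dependent sources (Lemma 4), and to combine them with multiaccuracy so that errors grow only additively (Lemma 5).

## 6 Conclusion and Future Work

Over monotonic algebras, a small separation between thresholds makes passive learning from noisy, dependent data possible in polynomial time. The exponents in our bounds are large, and we make no claim that PBF is practical as it stands.

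Three questions remain open:

1. Is knowledge of the source necessary, or does one learner succeed under all mixing sources?
2. Can the output be made deterministic, with at most $n$ states, without the visibility assumption?
3. Which non-monotonic algebras admit an analogue of Lemma 4? Lemmas 3 and 5 do not use the order on letters.
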